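# Linear Proximity Gaps for Linear Codes: the Exact Constant within the 1.5 Johnson Bound and an $n^{1/3}$ Window beyond It

Claude

*Autonomous unpublished manuscript*

## Abstract

Gao, Kan and Li proved that for a linear code of length $n$ and relative distance $\Delta$, a line has $O(n/\eta^3)$ bad combining points at a radius $\delta=e/n$ lying $\eta$ below the one-and-a-half Johnson bound $1-\sqrt[3]{1-\Delta}$. We find the exact worst case. Let $\delta,\Delta$ be bounded away from $0$ and $1$, let $n$ be large, and let $e$ be at least a suitable constant number of errors below the bound. Then there are at most $L(e+1)$ bad points, where $L$ is an explicit packing number equal to $\lfloor\frac1{1-\delta}\rfloor$ or $\lceil\frac1{1-\delta}\rceil$. Apart from $O(1)$ values of $e$, this is attained over every field of size at least $4L^2n^2$. If also $\Delta\le 15/16$, it is attained by every MDS code over such a field.

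We also show that linearity does not end at the one-and-a-half Johnson bound. For a constant $c>0$, every linear code in the same parameter range has $O(n)$ bad points up to $cn^{1/3}$ errors beyond it. The exponent $1/3$ is best possible. For every prime power $Q$, we give explicit codes with $\Delta\to1-Q^{-3}$ that have $\Omega(n^{4/3})$ bad points $O(n^{1/3})$ errors beyond the bound, and we prove that $n^{4/3}$ is the largest possible order there. All upper bounds hold for mutual correlated agreement.

## 1 Introduction

Code-based proof systems test two words $\pi_1,\pi_2\in\mathbb F_q^n$ for proximity to a linear code $C$ by testing one random combination $\pi_1+\alpha\pi_2$ [RVW13, AHIV17]. The combining point $\alpha$ is *bad* if the combination agrees with a codeword on a set of at least $n-e$ positions on which $\pi_1$ and $\pi_2$ do not both agree with codewords. Write $N(C,e)$ for the largest number of bad points of any pair. Then $N(C,e)/q$ is the *mutual correlated agreement* error of $C$ [ACFY25]. It also bounds the error of the proximity gap and of correlated agreement [BCIKS20].

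Let $C$ have minimum distance at least $d=\Delta n$. Put $\delta=e/n$ and
$$J(\Delta)=1-\sqrt[3]{1-\Delta}.$$
For small $\eta>0$ and $\delta\le J(\Delta)-\eta$, Gao, Kan and Li [GKL24] bounded the number of bad points by $\frac{2\Delta n}{9(1-\Delta)\eta^3}$. This is linear in $n$, but the constant is large and diverges as $\eta\to0$. We ask two questions. *What is the true constant? At what radius does the count stop being linear?*

### 1.1 Our results

In this subsection $\delta$ and $\Delta$ are bounded away from $0$ and $1$, and $n$ is large. Let $L$ be the largest integer such that
$$m(n-e-1)\le n+\binom m2(n-d)\qquad\text{for all }m\le L. \tag{1}$$
In the range we consider, $L$ equals $\lfloor\frac1{1-\delta}\rfloor$ or $\lceil\frac1{1-\delta}\rceil$.

**Theorem 1 (Informal).** *Let $e\le nJ(\Delta)-\frac{27}{\delta(1-\delta)^6}$. Every linear code of distance at least $d$ satisfies*
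$$N(C,e)\le L(e+1).$$
*If $q\ge4L^2n^2$ and $e$ avoids $O(1)$ exceptional values, equality holds for some code of rate $1-\Delta-o(1)$.*

Thus the dependence on $\eta$ disappears. In the extremal example $\pi_2$ is $\delta$-far from the code, so the same number is also the worst case for plain correlated agreement. The formal statements are Theorems 4 and 5.

The bound is nearly attained by essentially every code. Under the same conditions on the radius and the field, any code of dual distance at least $3$ has $N(C,e)\ge(L-1)(e+1)$. For MDS codes with $\Delta\le15/16$ we obtain the exact value: it is $e+1$ if $d\ge2e+3$, and $2(e+1)$ if $d\le2e+1$ (Corollary 1).

Our second result crosses the one-and-a-half Johnson bound.

**Theorem 2 (Informal).** *For every $\xi>0$ there is $c>0$ with the following property. Let $e\le nJ(\Delta)+j$ with $j\ge1$. Every linear code of distance at least $d$ satisfies*
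$$N(C,e)\le\max\{L(e+1),(2+\xi)n\}\quad\text{if }j\le cn^{1/3},\qquad N(C,e)=O(jn)\quad\text{if }j\le cn^{1/2}.$$

For $\Delta$ bounded above $26/27$, it follows that the exact value $L(e+1)$ persists for $cn^{1/3}$ errors past the bound (Corollary 2). The constant $2$ and the exponent $1/3$ cannot be improved in a statement that covers all $\Delta$.

**Theorem 3 (Informal).** *For infinitely many $n$, there is a code with $\Delta=7/8$ that has $2n-2$ bad points at $\delta=J(\Delta)=1/2$, where $L(e+1)=n+2$. For each prime power $Q$ and infinitely many $n$, there is a code with $\Delta=1-Q^{-3}-o(1)$ that has at least $n^{4/3}/(Q-1)$ bad points at a radius $e\le nJ(\Delta)+Q^2n^{1/3}/3$.*

The formal statements are Theorems 6 and 7. Near $\Delta=7/8$, along suitable lengths, the worst case therefore passes through three regimes. It is about $n$ slightly below the bound, about $2n$ on the bound, and $\Theta(n^{4/3})$ after $\Theta(n^{1/3})$ further errors. We do not determine whether the linear window is wider for values of $\Delta$ other than $1-Q^{-3}$.

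### 1.2 Related work

For $e<d/3$, the bound $e+1$ is due to Roth and Zémor (see [DP24]), and it is well known to be attained. Ben-Sasson, Goldberg, Kopparty and Saraf [BGKS20] reached the one-and-a-half Johnson bound with a small loss in distance. They also gave a Reed–Solomon (RS) example with $n-1$ bad points at $\Delta=7/8$ and $\delta=1/2$. That count is linear, so the example does not limit the range of a linear proximity gap.

Bounds without loss appear in [GKL24, Zei24, BCGM26]. To our knowledge, the best of these for general linear codes have the form $O(n/\eta)$ ([BCGM26] and a later revision of [GKL24]). They give nothing at $\eta=0$.

For RS codes, the bound $e+1$ holds almost up to $d/2$ [BCHKS25]. Linear bounds, with constants depending on the gap, hold up to the Johnson bound [BCHKS25, Hab25]. See [LXYZ26] for improved constants and algebraic geometry codes, and [Jo26] for polynomial bounds a constant number of errors past the Johnson bound. Lower bounds from list decoding appear in [GYXK26], and [ABF26] is a survey.

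| | Radius $e$ | Bad points | Code |
|---|---|---|---|
| Roth–Zémor | $<d/3$ | $\le e+1$ | Linear |
| [GKL24] | $(J-\eta)n$ | $O(n/\eta^3)$ | Linear |
| [BCGM26] | $(J-\eta)n$ | $O(n/\eta)$ | Linear |
| [BCHKS25] | $d/2-O(1)$ | $\le e+1$ | RS |
| [BCHKS25, Hab25] | $(1-\sqrt{1-\Delta}-\eta)n$ | $O_\eta(n)$ | RS |
| This work | $Jn-O(1)$ | $\le L(e+1)$, tight as in Theorem 1 | Linear |
| This work | $Jn+cn^{1/3}$ | $O(n)$ | Linear |
| This work | $Jn+O(n^{1/3})$ | $\Theta(n^{4/3})$ | Explicit, $\Delta\to1-Q^{-3}$ |

Table 1: Number of bad points on a line, with $J=J(\Delta)$. Some earlier results are stated for plain correlated agreement.

We use several ideas from earlier work. The sunflower structure of agreement sets and the use of Corrádi's lemma come from [GKL24]. Counting triple intersections and the trace construction come from [BGKS20]. The scale $n^{1/3}$ comes from Balla's theorem on spherical codes [Bal23], whose tightness is shown by codes of Sidel'nikov [Sid71]. Our last construction is modelled on those codes.

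### 1.3 Applications

Each folding step of arity two in FRI is a combination along a line, and standard soundness analyses charge it an upper bound on $N(C,e)/q$. Corollary 1 gives this quantity exactly for long RS codes of rate above $1/16$ over large fields, on any evaluation domain, in the range of Theorem 1. For the code and radius of the numerical example in [GKL24], the true value is smaller than their bound by more than $18$ bits (Section 7).

## 2 Technical overview

### 2.1 Rich lines and the exact count

Attach to each bad point $\alpha$ a nearby codeword $c_\alpha$ and its agreement set $B_\alpha$. If the pairs $(\alpha,c_\alpha)$ lie on a line, their agreement sets form a sunflower. Call the line *rich* if it carries more than a suitable constant number of bad points. The core of a rich line is almost as large as an agreement set, while different cores meet in at most $n-d$ positions. This leaves room for at most $L+1$ rich lines.

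A line carries at most $e+1$ points, and at most $1+e/2$ once its core has size $n-e-2$. Moreover, $L$ cores of size $n-e-1$ leave no room for any further agreement set. Comparing these cases gives the bound $L(e+1)$, provided that few points lie off the rich lines. Below the bound, a third-moment count shows that there are $O(1/\eta)$ such points.

### 2.2 Crossing the bound

If some line is rich, the agreement sets of the other points nearly avoid its core. This raises their third moment, and the same count works beyond the bound.

If no line is rich, we restrict everything to one well-chosen set $B_\alpha$. The cores of the lines through $\alpha$ become unit vectors with inner products at most $O(j/n)$. There are only linearly many such vectors as long as $j/n$ is small compared with $n^{-2/3}$. To show that this scale is real, we evaluate the trace construction on an elliptic quadric.

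## 3 Preliminaries

### 3.1 Bad combining points

Let $1\le e<d<n$ be integers and $[n]=\{1,\dots,n\}$. Throughout, $C\subseteq\mathbb F_q^n$ is a linear code of minimum distance at least $d$, and
$$t=n-e,\qquad z=n-d,\qquad a=t/n=1-\delta,\qquad\rho=z/n=1-\Delta.$$
Distinct codewords agree on at most $z$ positions. We write $\pi[S]$ and $C[S]$ for restrictions to $S\subseteq[n]$. A word is *$\delta$-close* if it agrees with a codeword on at least $t$ positions, and *$\delta$-far* otherwise.

**Definition 1.** $\mathrm{Bad}(\pi_1,\pi_2)$ is the set of $\alpha\in\mathbb F_q$ for which there is $S\subseteq[n]$ with
$$|S|\ge t,\qquad(\pi_1+\alpha\pi_2)[S]\in C[S],\qquad\pi_2[S]\notin C[S].$$
We put $N(C,e)=\max_{\pi_1,\pi_2}|\mathrm{Bad}(\pi_1,\pi_2)|$.

Suppose that $\pi_1,\pi_2$ have no correlated agreement on $t$ positions, for instance because $\pi_2$ is $\delta$-far. Then $\alpha$ is bad exactly when $\pi_1+\alpha\pi_2$ is $\delta$-close.

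**Definition 2.** Let $\gamma>0$. The parameters are *$\gamma$-regular* if $\delta,\Delta\in[\gamma,1-\gamma]$ and $e\le nJ(\Delta)+\sqrt n$.

For $j\ge0$, the inequality $e\le nJ(\Delta)+j$ says that $\rho^{1/3}\le a+j/n$. It implies
$$\rho\le a^3+3j/n. \tag{2}$$

### 3.2 The packing number

Define $L$ by (1), with $L=\infty$ if the inequality never fails. Upper bounds involving $L$ are vacuous in that case, so in their proofs we assume $L<\infty$.

**Lemma 1.** *There are no $L+1$ subsets of $[n]$ with total size at least $(L+1)(t-1)$ and pairwise intersections of size at most $z$.*

*Proof.* Their union would have size at least $(L+1)(t-1)-\binom{L+1}2z$, which exceeds $n$ by the definition of $L$. □

**Lemma 2.** *For $\gamma$-regular parameters and $n\ge n_0(\gamma)$, we have $\lfloor1/a\rfloor\le L\le\lceil1/a\rceil$ and*
$$4L<z,\qquad Lz<t-1. \tag{3}$$
*If in addition $1/16\le\rho\le a^3$, then $L\le2$.*

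*Proof.* If $m\le1/a$, then $m(t-1)\le n$. Hence $L\ge\lfloor1/a\rfloor$.

Put $f_m(x)=mx-1-\binom m2x^3$, which is concave for $x\ge0$. By (2), $\rho\le a^3+o(1)$. So if $f_m$ is positive on a fixed compact interval containing $a$, then $L<m$ for large $n$. Finitely many of the following intervals cover $[\gamma,1-\gamma]$.

- On $[2/3,1-\gamma]$ we have $f_2(x)=(1-x)(x^2+x-1)>0$. So $L=1$.
- On $[1/2,2/3]$ we have $f_3>0$, since $f_3(1/2)=1/8$ and $f_3(2/3)=1/9$. So $L\le2$.
- For an integer $s\ge3$, on $[\frac1s,\frac1{s-1}]$ we have $f_{s+1}>0$, since its values at the endpoints are $\frac{s-1}{2s^2}$ and $\frac{3s^2-9s+4}{2(s-1)^3}$. So $L\le s$.

This proves $L\le\lceil1/a\rceil$. In the three cases, $La^3$ is at most $(1-\gamma)^2a$, $8a/9$ and $a^2+a^3\le3a/4$, respectively. Since also $z\ge\gamma n$, (3) holds for large $n$.

For the last claim we may assume $a<1/2$. Then $\rho^{1/3}\in[16^{-1/3},1/2]$, and $f_3>0.003$ at both endpoints of this interval. Thus $3a-1-3\rho\ge f_3(\rho^{1/3})>0.003$, and (1) fails at $m=3$. □

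**Lemma 3 (Corrádi; see [Juk11]).** *If $m$ sets of size $s$ have pairwise intersections of size at most $z$, their union has size at least $\frac{s^2m}{s+(m-1)z}$.*

## 4 Main proof

**Theorem 4.** *Suppose that $\kappa=a^3-\rho>0$. Then*
$$N(C,e)\le L(e+1)+\max\Big\{0,\ \frac9{a^4\kappa}-\frac e3\Big\}.$$
*In particular, $N(C,e)\le L(e+1)$ whenever $a^4\kappa e\ge27$.*

If $\delta=J(\Delta)-\eta$ with $\eta>0$, then $\kappa\ge(a-\rho^{1/3})a^2=\eta a^2$. So the last condition holds when $\eta n\ge27/(\delta a^6)$, as in Theorem 1.

Fix $\pi_1,\pi_2$ and let $N=|\mathrm{Bad}(\pi_1,\pi_2)|$. For each bad $\alpha$, fix a codeword $c_\alpha$ that agrees with $\pi_1+\alpha\pi_2$ on a set $S$ as in Definition 1. Let $B_\alpha\supseteq S$ be their full agreement set. Then $|B_\alpha|\ge t$ and $\pi_2[B_\alpha]\notin C[B_\alpha]$.

**Definition 3.** A *line* is a pair $\ell=(c_1,c_2)\in C^2$. Its *core* is
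$$D_\ell=\{x\in[n]:\pi_1[x]=c_1[x],\ \pi_2[x]=c_2[x]\}.$$
A bad point $\alpha$ *lies on* $\ell$ if $c_\alpha=c_1+\alpha c_2$, and $|\ell|$ is the number of such points. Put $R=\lceil6/a^4\rceil+1\le8/a^4$. The line is *rich* if $|\ell|\ge R$. Let $X$ be the set of bad points that lie on no rich line.

### 4.1 Lines and sunflowers

The next lemma restates the structure found in [GKL24, Section 4.2].

**Lemma 4.**

1. *Distinct bad points $\alpha,\beta$ lie on exactly one common line, and its core is $B_\alpha\cap B_\beta$.*
2. *If $\alpha$ does not lie on $\ell$, then $|B_\alpha\cap D_\ell|\le z$. If $\ell\ne\ell'$, then $|D_\ell\cap D_{\ell'}|\le z$.*
3. *For the points $\alpha$ on $\ell$, we have $D_\ell\subseteq B_\alpha$, and the petals $B_\alpha\setminus D_\ell$ are nonempty and pairwise disjoint.*
4. *Always $|\ell|\le e+1$. If $|D_\ell|=t-u$ with $u\ge1$, then $|\ell|\le1+e/u$.*

*Proof.* (1) The equations $c_1+\alpha c_2=c_\alpha$ and $c_1+\beta c_2=c_\beta$ have a unique solution in $C^2$. A position $x$ lies in $B_\alpha\cap B_\beta$ exactly when the affine function $T\mapsto(\pi_1-c_1)[x]+T(\pi_2-c_2)[x]$ vanishes at both $\alpha$ and $\beta$. This means that it is identically zero.

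(2) The distinct codewords $c_\alpha$ and $c_1+\alpha c_2$ agree on $B_\alpha\cap D_\ell$. Distinct lines differ in one of their two components, and the corresponding codewords agree on $D_\ell\cap D_{\ell'}$.

(3) The inclusion is immediate. It is strict because $\pi_2[B_\alpha]\notin C[B_\alpha]$. Disjointness follows from (1).

(4) If $|D_\ell|\ge t$, there are at most $n-t=e$ petals. If $|D_\ell|=t-u$, the petals have size at least $u$ and lie in a set of size $e+u$. □

### 4.2 Upper bound on the points off the rich lines

**Lemma 5.** *Suppose $X\ne\emptyset$. Let $g(x)$ be the fraction of $\alpha\in X$ with $x\in B_\alpha$, and let $V$ be the variance of $g(x)$ for uniform $x\in[n]$. Then*
$$a^3+2aV\le\rho+\frac R{|X|}.$$

*Proof.* The mean $\mathbb E g^3$ is the average of $|B_\alpha\cap B_\beta\cap B_{\beta'}|/n$ over $(\alpha,\beta,\beta')\in X^3$. There are $|X|^2$ triples with $\alpha=\beta$. There are at most $(R-1)|X|^2$ triples with $\alpha\ne\beta$ and $\beta'$ on the line through $\alpha,\beta$, because that line is not rich. By Lemma 4, every other triple has intersection at most $z$. Hence $\mathbb Eg^3\le\rho+R/|X|$.

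Let $\bar a=\mathbb Eg\ge a$. Since $g\ge0$, the identity
$$g^3=\bar a^3+3\bar a^2(g-\bar a)+(g-\bar a)^2(g+2\bar a)$$
gives $\mathbb Eg^3\ge\bar a^3+2\bar aV\ge a^3+2aV$. □

### 4.3 Upper bound on the points on the rich lines

We will also need this subsection beyond the bound, so we assume only that
$$\rho\le a^3+a^5\delta/12. \tag{4}$$
Put $\sigma=\frac1n\lfloor\frac e{R-1}\rfloor\le a^4\delta/6$ and $b=a-\sigma$. By Lemma 4(4), the core of a rich line has size at least $bn$.

**Lemma 6.** *Under (4), there are at most $L+1$ rich lines.*

*Proof.* Suppose there are $m\ge1$ rich lines. Apply Lemma 3 to subsets of size $bn$ of their cores. This gives
$$(m-1)(b^2-\rho)\le b(1-b).$$
Let $\rho_1$ be the right side of (4). Then $b^2-\rho_1\ge a^2\delta-2a\sigma-a^5\delta/12>0$. The product $(1+\rho)(b^2-\rho)$ decreases in $\rho$, so
$$\begin{aligned}(1+\rho)(b^2-\rho)&\ge(1+a^3)\big(a^2\delta-2a\sigma-a^5\delta/12\big)\\&\ge a^2\delta+\tfrac56a^5\delta-4a\sigma\\&\ge a^2(\delta+\sigma)\ \ge\ ab(1-b).\end{aligned}$$
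The third step uses $5a\sigma\le\frac56a^5\delta$. Hence $m-1\le(1+\rho)/a$.

By the definition of $L$, we have $(L+1)(t-1)>n+z$. So $(1+\rho)/a<L+1$, and therefore $m\le L+1$. □

**Proposition 1.** *Under (4), $N\le L(e+1)+\max\{0,\ |X|+1-e/3\}$.*

*Proof.* Let $\ell_1,\dots,\ell_m$ be the rich lines, with cores $D_1,\dots,D_m$ in order of nonincreasing size. By Lemma 6, $m\le L+1$.

Suppose first that $m\ge L$ and $\sum_{i\le L}|D_i|\ge L(t-1)-1$. If a bad point $\beta$ lay on none of $\ell_1,\dots,\ell_L$, then $D_1,\dots,D_L,B_\beta$ would contradict Lemma 1. So $N\le L(e+1)$.

In all other cases, it suffices to show that $\sum_i|\ell_i|\le L(e+1)+1-e/3$. This is clear if $m<L$. Otherwise $\sum_{i\le L}|D_i|\le L(t-1)-2$, and so $|D_L|\le t-2$.

**Case 1:** $|D_L|\le t-3$. By Lemma 4(4),
$$\sum_i|\ell_i|\le(L-1)(e+1)+2(1+e/3)=L(e+1)+1-e/3.$$

**Case 2:** $|D_L|=t-2$. The bound on the sum forces $L\ge2$ and $|D_{L-1}|=t-2$. Hence
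$$\sum_i|\ell_i|\le(L-2)(e+1)+3(1+e/2)=L(e+1)+1-e/2.\qquad\square$$

### 4.4 Proof of Theorem 4

Since $\kappa>0$, condition (4) holds. Lemma 5 gives $|X|\le R/\kappa\le8/(a^4\kappa)$. Thus $|X|+1\le9/(a^4\kappa)$, and Proposition 1 completes the proof. □

## 5 Matching lower bounds

Call $e$ *exceptional* if $L(t-1)>n+\binom L2(z-1)$. By (1), this confines $L(t-1)$ to $\binom L2$ consecutive integers. By Lemma 2, for given large $n$ and $d$ there are only $O_\gamma(1)$ exceptional values of $e$ in the $\gamma$-regular range.

**Theorem 5.** *Assume (3), and let $q\ge4L^2n^2$.*

1. *Suppose $e$ is not exceptional. Then there are a linear code of distance at least $d$ and dimension at least $z+1-n/\log_2q$, and words $\pi_1,\pi_2$, such that $\pi_2$ is $\delta$-far and $|\mathrm{Bad}(\pi_1,\pi_2)|\ge L(e+1)$.*
2. *Let $C$ be any linear code of distance at least $d$ and dual distance at least $h+3$, where $h\ge0$. If $1\le m\le L$ and $m(t-1)\le n+(m-1)h$, then some pair has at least $m(e+1)$ bad points. If $m=L$, then $\pi_2$ can be taken $\delta$-far.*

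For $q>2^n$, the code in part 1 is MDS. Taking $h=0$ in part 2 gives $N(C,e)\ge\lfloor1/a\rfloor(e+1)$ for every code of dual distance at least $3$.

**Corollary 1.** *Let the parameters be $\gamma$-regular, with $n\ge n_0(\gamma)$, $\Delta\le15/16$ and $a^4(a^3-\rho)e\ge27$. Let $q\ge16n^2$. Every linear MDS code of length $n$ and distance $d$ over $\mathbb F_q$ satisfies*
$$N(C,e)=\begin{cases}e+1&\text{if }d\ge2e+3,\\2(e+1)&\text{if }d\le2e+1.\end{cases}$$

*Proof.* By Lemma 2, $L\le2$. By (1), $L=2$ exactly when $d\le2e+2$. Theorem 4 gives the upper bounds. An MDS code has dual distance $z+2$, so Theorem 5(2) applies with $h=z-1$. Its condition always holds for $m=1$, and for $m=2$ it reads $d\le2e+1$. □

### 5.1 Lines in general position

Say that vectors in $\mathbb F_q^2$ are in *general position* if their second coordinates are nonzero and no two of them are proportional.

**Lemma 7.** *Let $\varphi_1,\dots,\varphi_K$ be nonzero, pairwise non-proportional linear forms on a finite $\mathbb F_q$-space $\Omega$. For independent uniform $\omega_1,\omega_2\in\Omega$, the vectors $(\varphi_k(\omega_1),\varphi_k(\omega_2))$ are in general position except with probability at most $K^2/q$.*

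*Proof.* Each second coordinate vanishes with probability $1/q$. Each pair of vectors forms a uniform $2\times2$ matrix, which is singular with probability at most $2/q$. Take a union bound. □

**Lemma 8.** *Assume $z<t-1$. Let $D_1,\dots,D_m\subseteq[n]$ have size $t-1$ and pairwise intersections of size at most $z$. Let $(c_1^i,c_2^i)\in C^2$ for $i\le m$, and put*
$$v_i(x)=\big((\pi_1-c_1^i)[x],\ (\pi_2-c_2^i)[x]\big).$$
*Suppose that $v_i$ vanishes on $D_i$, and that the $m(e+1)$ vectors $v_i(x)$ with $x\notin D_i$ are in general position. Then $|\mathrm{Bad}(\pi_1,\pi_2)|\ge m(e+1)$. If $m=L$, then $\pi_2$ is $\delta$-far.*

*Proof.* For $x\notin D_i$, let $\alpha$ be the solution of $\langle(1,\alpha),v_i(x)\rangle=0$. These $m(e+1)$ values are distinct. The word $\pi_1+\alpha\pi_2$ agrees with $c_1^i+\alpha c_2^i$ on $S=D_i\cup\{x\}$. Since $|D_i|>z$, the only codeword that agrees with $\pi_2$ on $D_i$ is $c_2^i$, and it differs from $\pi_2$ at $x$. So $\alpha$ is bad.

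Let $m=L$, and suppose a codeword $c$ agrees with $\pi_2$ on a set $S$ of size $t$. Each $c_2^i$ agrees with $\pi_2$ on only $t-1$ positions. So $c\ne c_2^i$, and $|S\cap D_i|\le z$. Then $D_1,\dots,D_L,S$ contradict Lemma 1. □

### 5.2 Proof of Theorem 5(1)

**The cores.** Since $e$ is not exceptional, there are integers $0\le y_{ik}\le z-1$, one for each pair $\{i,k\}\subseteq[L]$, with sum $\max\{0,L(t-1)-n\}$. Take disjoint sets $Y_{ik}$ of these sizes. Let $D_i$ consist of the sets $Y_{ik}$ for $k\ne i$, together with enough private positions to reach size $t-1$. This is possible by (3), and it uses $L(t-1)-\sum y_{ik}\le n$ positions. No position lies in three of the $D_i$.

**The code.** Put $v_i(x)=0$ for $x\in D_i$, and choose all other $v_i(x)\in\mathbb F_q^2$ independently and uniformly. For $\mu=(\mu_1,\dots,\mu_L)\in(\mathbb F_q^2)^L$ with $\sum_i\mu_i=0$, define the word
$$w_\mu[x]=\sum_i\langle\mu_i,v_i(x)\rangle.$$
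These words form a linear code $C_0$. We want $w_\mu$ to have at most $z$ zeros for every $\mu\ne0$. At least two of the $\mu_i$ are then nonzero.

Suppose exactly two are nonzero, say $\mu_i=-\mu_k$. The vectors $v_i(x)-v_k(x)$ for $x\notin Y_{ik}$ are independent and uniform. Except with probability $n^2/q$, every two of them are linearly independent. Then at most one is orthogonal to any given $\mu_i\neq0$, so $w_\mu$ has at most $y_{ik}+1\le z$ zeros. Summed over all pairs $\{i,k\}$, the failure probability is at most $1/8$.

Suppose at least three are nonzero. Each $x$ lies outside $D_i$ for some $i$ with $\mu_i\ne0$, so $w_\mu$ is uniform in $\mathbb F_q^n$. It has more than $z$ zeros with probability at most $(n/q)^{z+1}\le q^{-(z+1)/2}$. There are at most $q^{2L}$ choices of $\mu$, and $z\ge4L+1$. So the total failure probability is at most $1/q$.

By Lemma 7, the vectors $v_i(x)$ with $x\notin D_i$ are in general position except with probability $1/4$. Fix an outcome that avoids all three failures.

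Let $C\supseteq C_0$ be a maximal linear code of distance at least $d$. Every word is within Hamming distance $d-1$ of $C$, since otherwise it could be adjoined. Hence $q^n\le|C|\,2^nq^{d-1}$, which is the dimension bound.

Finally, let $\pi_1,\pi_2$ be the two components of $v_1$. Let $c_1^i,c_2^i\in C_0$ be the two components of $v_1-v_i$. Lemma 8 applies with $m=L$. □

### 5.3 Proof of Theorem 5(2)

Any $h+2$ coordinates are linearly independent on $C$. By the Singleton bound, $h\le z-1$. As in Section 5.2, choose sets $D_1,\dots,D_m$ of size $t-1$ such that $D_2,\dots,D_m$ are pairwise disjoint and $Y_i=D_1\cap D_i$ has size at most $h$ for $i\ge2$. Let $U$ be the set of uncovered positions. Put
$$C_i=\{c\in C:c[Y_i]=0\},\qquad\Omega=C_2\times\dots\times C_m\times\mathbb F_q^U.$$
Any two coordinates outside $Y_i$ are linearly independent on $C_i$.

For $\omega=(c^2,\dots,c^m,w)\in\Omega$, put $c^1=0$. Let $\pi(\omega)$ be the word equal to $c^i$ on $D_i$ and to $w$ on $U$. This is consistent on the overlaps. For $x\notin D_i$, consider the linear form
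$$\varphi_{i,x}(\omega)=\pi(\omega)[x]-c^i[x].$$
We claim that these forms are nonzero and pairwise non-proportional.

If $x\in U$, the form involves the variable $w[x]$, which occurs in no form belonging to another position. Among the $C_k$ it involves exactly those with $k\in\{i\}\setminus\{1\}$, and this determines $i$.

If $x\notin U$, let $i_x$ be the least index with $x\in D_{i_x}$. The form involves exactly the factors $C_k$ with $k\in\{i,i_x\}\setminus\{1\}$, and there is at least one. On each of them it is plus or minus the coordinate $x$, where $x\notin Y_k$. So two proportional forms have the same $x$. They involve the same factors, so they also have the same $i$. This proves the claim.

By Lemma 7, there are $\omega_1,\omega_2$ for which the vectors $(\varphi_{i,x}(\omega_1),\varphi_{i,x}(\omega_2))$ are in general position. Apply Lemma 8 to $\pi_1=\pi(\omega_1)$ and $\pi_2=\pi(\omega_2)$. □

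## 6 Beyond the one-and-a-half Johnson bound

**Theorem 6.** *For all $\gamma,\xi>0$ there are $c,K,n_0>0$ such that the following holds. Let $n\ge n_0$, let $\delta,\Delta\in[\gamma,1-\gamma]$, and let $e\le nJ(\Delta)+j$ with $j\ge1$.*

1. *If $j\le cn^{1/3}$, then $N(C,e)\le\max\{L(e+1),(2+\xi)n\}$.*
2. *If $j\le cn^{1/2}$, then $N(C,e)\le Kjn$.*

**Corollary 2.** *For every $\gamma>0$ there are $c,n_0>0$ such that $N(C,e)\le L(e+1)$ whenever*
$$n\ge n_0,\qquad\tfrac{26}{27}+\gamma\le\Delta\le1-\gamma,\qquad\gamma n\le e\le nJ(\Delta)+cn^{1/3}.$$
*If $e$ is not exceptional and $q\ge4L^2n^2$, equality holds for some code.*

*Proof.* We have $J(\Delta)\ge2/3+2\xi$ for some $\xi=\xi(\gamma)>0$. If $\delta\le2/3+\xi$, use Theorem 4. Otherwise $a<1/3$, so $L\ge3$ and $L(e+1)>(2+\xi)n$, and Theorem 6 applies. Equality follows from Lemma 2 and Theorem 5. □

### 6.1 Spherical codes

Balla [Bal23] proved that there are at most $(2+o(1))r$ unit vectors in $\mathbb R^r$ with pairwise inner products at most $o(r^{-2/3})$. Part 1 below is a quantitative form of this, proved by his method with truncated weights. Part 2 is a weak form of Levenshtein's cubic bound [Lev98]. We include both proofs.

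**Lemma 9.** *Let $f_1,\dots,f_m\in\mathbb R^r$ be unit vectors with $\langle f_i,f_k\rangle\le\lambda$ for $i\ne k$, where $\lambda>0$.*

1. *We have $\frac mr\big(1-r\lambda^{3/2}-r\lambda^2\big)\le2+\sqrt\lambda$.*
2. *If $\lambda\ge1/r$ and $\lambda^2\le1/(8r)$, then $m<16\lambda r^2$.*

*Proof.* Put $x_{ik}=\langle f_i,f_k\rangle$, and let $P_p$ be the sum of $|x_{ik}|^p$ over the ordered pairs with $x_{ik}<0$. The Gram matrix has trace $m$ and rank at most $r$, so
$$m^2/r\le\sum_{i,k}x_{ik}^2\le m+\lambda^2m^2+P_2. \tag{5}$$
For $p\in\{1,3\}$, we have $\sum_{i,k}x_{ik}^p=\|\sum_if_i^{\otimes p}\|^2\ge0$. Hence
$$P_p\le m+\lambda^pm^2. \tag{6}$$

(1) Fix $i$. Put $w_k=\max\{0,-x_{ik}-\sqrt\lambda\}$, $W=\sum_kw_k$, $S=\sum_kw_k^2$ and $f=\sum_kw_kf_k$. Then
$$\langle f,f_i\rangle=-(S+\sqrt\lambda W),\qquad\|f\|^2\le S+\lambda W^2.$$
Cauchy–Schwarz gives $S^2+2\sqrt\lambda SW\le S$. So $S+2\sqrt\lambda W\le1$, which is also true when $S=0$.

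Each negative $x_{ik}$ satisfies $x_{ik}^2\le\sqrt\lambda|x_{ik}|+\sqrt\lambda w_k+w_k^2$. Summing over $k$ and then over $i$ gives $P_2\le\sqrt\lambda P_1+m$. Substitute this and (6) into (5), and divide by $m$.

(2) Suppose $m\ge16\lambda r^2$. Then $1/m\le1/(16r)\le\lambda$. By Cauchy–Schwarz and (6),
$$\Big(\frac{P_2}{m^2}\Big)^2\le\frac{P_1P_3}{m^4}\le2\lambda\Big(\frac1{16\lambda r^2}+\lambda^3\Big)\le\frac5{32r^2}.$$
Now (5) gives $1\le\frac1{16}+\frac18+\sqrt{5/32}$, which is false. □

### 6.2 From bad points to a spherical code

We return to the notation of Section 4.

**Lemma 10.** *For all $\gamma,\theta\in(0,1)$ there are $K_1\ge1$ and $n_1$ such that the following holds. Let $n\ge n_1$ and $\delta\in[\gamma,1-\gamma]$. Let $\rho\le a^3+\varepsilon$, where $1/n\le\varepsilon\le n^{-1/2}$. Suppose that no line is rich and that $N\ge n$. Then for some $r$ with $t\le r\le n$, there are $m$ unit vectors in $\mathbb R^r$ with pairwise inner products at most $K_1\varepsilon$, where*
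$$\frac mr\ge(1-\theta)\frac Nn.$$

*Proof.* All $o(1)$ terms below are uniform once $\gamma$ and $\theta$ are fixed.

**Choosing a base point.** By Cauchy–Schwarz,
$$\sum_{\alpha,\beta}|B_\alpha\cap B_\beta|\ge\frac1n\Big(\sum_\alpha|B_\alpha|\Big)^2\ge aN\sum_\alpha|B_\alpha|.$$
So some bad $\alpha$ satisfies $\sum_\beta|B_\alpha\cap B_\beta|\ge aN|B_\alpha|$. Put $B=B_\alpha$ and $r=|B|$. For $\beta\ne\alpha$, let $y_\beta=|B\cap B_\beta|/r-a$. Then $\sum_{\beta\ne\alpha}y_\beta\ge-1$.

**Most $y_\beta$ are small.** Let $\Gamma$ be a nonempty set of points other than $\alpha$ that lie on distinct lines through $\alpha$. Let $\bar y$ be the mean of $y_\beta$ over $\Gamma$. By Lemma 4, distinct $\beta,\beta'\in\Gamma$ satisfy $|B\cap B_\beta\cap B_{\beta'}|\le z$. Compare the first and second moments of $|\Gamma|^{-1}\sum_{\beta\in\Gamma}\mathbf 1_{B_\beta}$ on $B$. This gives
$$(a+\bar y)^2\le\frac1{|\Gamma|}+\frac zr,\qquad\text{where}\qquad\frac zr\le\frac\rho a\le a^2+\frac\varepsilon a. \tag{7}$$
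In particular, $\sum_{\beta\in\Gamma}y_\beta\le(1+|\Gamma|\varepsilon/a)/(2a)$.

No line is rich, so the points with $y_\beta>0$ can be split into at most $R$ such sets $\Gamma$. Using $\sum y_\beta\ge-1$ and $\varepsilon N\ge1$, we obtain
$$\sum_{\beta\ne\alpha}|y_\beta|\le1+\frac Ra+\frac{\varepsilon N}{a^2}\le K_0\varepsilon N$$
for some $K_0=K_0(\gamma)$. Put $K_2=4K_0/\theta$, and call $\beta$ *typical* if $|y_\beta|\le K_2\varepsilon$. By Markov's inequality, at least $(1-\theta/4)N-1$ points are typical.

**Counting lines.** Let $\ell_1,\dots,\ell_m$ be the lines through $\alpha$ that contain a typical point. Then $m\ge N/(2R)$. Their cores $D_i\subseteq B$ have densities $p_i=|D_i|/r$ with $|p_i-a|\le K_2\varepsilon$.

Apply (7) with one typical point from each $\ell_i$. It gives $z/r\ge a^2-o(1)$, and therefore $r\le(a+o(1))n$. Hence $|D_i|\le(a^2+o(1))n$.

The petals of the points $\beta\ne\alpha$ on $\ell_i$ thus have size at least $(a(1-a)-o(1))n$. They are disjoint and lie in $[n]\setminus B$, which has size at most $(1-a)n$. So each $\ell_i$ carries at most $1/a+o(1)$ points besides $\alpha$. It follows that $m\ge(1-\theta/4-o(1))aN$. Since $r\le(a+o(1))n$, we get $m/r\ge(1-\theta)N/n$ for large $n$.

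**The vectors.** In $\mathbb R^B$, define the unit vectors
$$f_i=\frac{\mathbf 1_{D_i}-p_i\mathbf 1}{\sqrt{rp_i(1-p_i)}}.$$
For $i\ne k$,
$$\langle f_i,f_k\rangle=\frac{|D_i\cap D_k|/r-p_ip_k}{\sqrt{p_i(1-p_i)p_k(1-p_k)}}.$$
By Lemma 4(2) and (7), the numerator is at most $(1/a+2K_2)\varepsilon$. The denominator is at least $\gamma^2/2$ for large $n$. This gives $K_1$. □

### 6.3 Proof of Theorem 6

Take $c\le1/3$ and put $\varepsilon=3j/n$. The parameters are $\gamma$-regular, and $1/n\le\varepsilon\le n^{-1/2}$. By (2), $\rho\le a^3+\varepsilon$. So (4) holds for large $n$.

**Case 1: some line is rich.** Let $D$ be its core. Suppose $X\ne\emptyset$, and let $g$ and $V$ be as in Lemma 5, with $\bar a=\mathbb Eg$. By Lemma 4(2), $\mathbb E[g\mathbf 1_D]\le\rho$. Therefore
$$\sqrt V\ge\mathbb E[(\bar a-g)\mathbf 1_D]\ge ab-\rho\ge a^2\delta-a\sigma-a^5\delta/12\ge a^2\delta/2.$$
Lemma 5 gives $R/|X|\ge a^5\delta^2/2-\varepsilon$, so $|X|=O_\gamma(1)$. By Proposition 1, $N\le L(e+1)$ for large $n$. Since $L\le\lceil1/\gamma\rceil$, both claims follow.

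**Case 2: no line is rich.** We may assume $N\ge n$. Choose $\theta\in(0,1/2)$ with $(2+\theta)/(1-\theta)^2\le2+\xi$. Apply Lemma 10, and put $\lambda=K_1\varepsilon$.

If $j\le cn^{1/3}$, then for large $n$ we have $\sqrt\lambda\le\theta$ and $r\lambda^{3/2}+r\lambda^2\le2(3K_1c)^{3/2}$. The last quantity is at most $\theta$ when $c$ is small. Lemma 9(1) gives $(1-\theta)^2N/n\le2+\theta$. So $N\le(2+\xi)n$.

If $j\le cn^{1/2}$, regard the vectors as elements of $\mathbb R^n$. We have $\lambda\ge1/n$, and $\lambda^2\le1/(8n)$ when $c$ is small. Lemma 9(2) gives $m<48K_1jn$. Since $m\ge(1-\theta)aN\ge\gamma N/2$, we obtain $N\le96K_1jn/\gamma$. □

### 6.4 Tightness

**Theorem 7.**

1. *Let $n\ge32$ be a power of $2$, $d=7n/8$ and $e=n/2$, so that $\delta=J(\Delta)$ and $L(e+1)=n+2$. Over $\mathbb F_{2n}$ there are a linear code of length $n$ and distance at least $d$, and a pair with at least $2n-2$ bad points.*
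2. *Let $Q$ be a prime power and let $s\ge Q^2$ be a power of $Q$. Put*
$$n=(s-1)(s^2+1),\qquad d=(1-Q^{-3})s^2(s-1),\qquad e=(1-Q^{-1})s^2(s-1).$$
*Then $e\le nJ(\Delta)+Q^2n^{1/3}/3$. Over $\mathbb F_{s^4}$ there are a linear code of length $n$ and distance at least $d$, and a pair with at least $sn/(Q-1)\ge n^{4/3}/(Q-1)$ bad points.*

*In both cases $\pi_2$ is $\delta$-far.*

For $Q=2$, the bad points in part 2 make up at least a $1-1/s$ fraction of the field. By Theorem 6(2), for fixed $Q$ no code with the parameters of part 2 has more than $O(n^{4/3})$ bad points.

Both examples restrict the trace construction of [BGKS20] to a subset of the field. Let $q=Q^k$ with $k\ge3$, and let $P\subseteq\mathbb F_q$. Let $C_P$ consist of the evaluations on $P$ of the polynomials $\sum_{i=0}^{k-3}u_ix^{Q^i}$ with $u_i\in\mathbb F_q$. Put $\pi_1[x]=x^{Q^{k-1}}$ and $\pi_2[x]=x^{Q^{k-2}}$. Let $M_i$ be the maximum of $|P\cap W|$ over the $\mathbb F_Q$-subspaces $W\subseteq\mathbb F_q$ of codimension $i$.

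**Lemma 11.** *The code $C_P$ has distance at least $|P|-M_3$, and $\pi_2$ agrees with each codeword on at most $M_2$ positions. There is an injective map $H\mapsto\alpha_H$ from $\mathbb F_Q$-hyperplanes to $\mathbb F_q$ such that $\pi_1+\alpha_H\pi_2$ agrees with a codeword on $P\cap H$.*

*Proof.* The roots of a nonzero $Q$-linearized polynomial of degree at most $Q^{k-i}$ form a subspace of codimension at least $i$. Taking $i=3$ and $i=2$ gives the first two claims.

Write $H=\{x:\mathrm{Tr}_{q/Q}(\beta x)=0\}$, where $\beta\ne0$ is determined up to $\mathbb F_Q^\times$. Then
$$\beta^{-Q^{k-1}}\mathrm{Tr}_{q/Q}(\beta x)=x^{Q^{k-1}}+\alpha_Hx^{Q^{k-2}}+(\text{a codeword}),\qquad\alpha_H=(\beta^{1-Q})^{Q^{k-2}}.$$
The left side vanishes on $H$. The value $\alpha_H$ determines $\beta^{Q-1}$, and hence $H$. □

*Proof of Theorem 7.* (1) Take $Q=2$, $q=2n$ and $P=\{x:\mathrm{Tr}_{q/2}(x)=1\}$. In any subspace, either half of the elements or none have trace $1$. So $M_3\le n/8$ and $M_2\le n/4$. Each of the $2n-2$ hyperplanes other than the kernel of the trace meets $P$ in $n/2$ points. Apply Lemma 11. Finally, (1) holds at $m=2$ and fails at $m=3$ because $n>24$. So $L=2$.

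(2) Take $q=s^4$ and view $\mathbb F_q$ as $\mathbb F_s^4$. We use the following standard facts [Hir85]. An elliptic quadric in $\mathrm{PG}(3,s)$ has $s^2+1$ points. Exactly $s^3+s$ planes meet it in $s+1$ points, and all other planes meet it in one point. Let $P$ be the set of nonzero vectors that represent its points. Then $|P|=n$.

Fix a nontrivial additive character $\chi$ of $\mathbb F_Q$, and put
$$\widehat P(\beta)=\sum_{x\in P}\chi(\mathrm{Tr}_{q/Q}(\beta x)).$$
For $\beta\ne0$, let $h$ be the number of points of the quadric on the plane $\mathrm{Tr}_{q/s}(\beta x)=0$. The $s-1$ vectors representing one point contribute $s-1$ in total if the point is on this plane, and $-1$ otherwise. Hence
$$\widehat P(\beta)=hs-(s^2+1)\le s-1.$$
Equality holds for $(s^3+s)(s-1)=sn$ values of $\beta$, and this set of values is closed under multiplication by $\mathbb F_Q^\times$.

Let $W$ have codimension $i$, and let $W^\perp$ be its dual under the trace form. Orthogonality of characters gives
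$$|P\cap W|=Q^{-i}\sum_{\beta\in W^\perp}\widehat P(\beta)\le\frac{n+(Q^i-1)(s-1)}{Q^i}=n-(1-Q^{-i})s^2(s-1).$$
Thus $M_3\le n-d$ and $M_2<n-e$. For $i=1$, equality holds for $sn/(Q-1)$ hyperplanes, each of which meets $P$ in $n-e$ points. By Lemma 11, $\pi_2$ is $\delta$-far and there are at least $sn/(Q-1)$ bad points. Since $n\le s^3$, we have $sn\ge n^{4/3}$.

It remains to locate the radius. With $\tau=(s-1)/n$, we have $\rho=Q^{-3}(1+(Q^3-1)\tau)$ and $a\ge1/Q$. By concavity of the cube root,
$$e-nJ(\Delta)=(\rho^{1/3}-a)n\le\frac{(Q^3-1)\tau n}{3Q}\le\frac{Q^2(s-1)}3\le\frac{Q^2n^{1/3}}3.\qquad\square$$

## 7 Numerical example

We use the code from [GKL24, Section 6.4], an RS code of length $n=2^{24}$ and dimension $2^{21}$. The evaluation domain is arbitrary, and we need only $q\ge2^{52}$. Here $z=2^{21}-1$. Let
$$7\cdot2^{20}\le e\le2^{23}-2^{11}.$$
Then $d\le2e+1$ and $L=2$, and (3) holds. Also $a\ge\frac12+2^{-13}$, so
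$$a^4\kappa e\ge2^{-4}\cdot\tfrac34\cdot2^{-13}\cdot7\cdot2^{20}=42\ge27.$$
By Theorem 4 and Theorem 5(2),
$$N(C,e)=2(e+1)<2^{24}$$
throughout this range, which runs from the unique decoding radius to $\delta=\frac12-2^{-13}$.

At the radius $\delta=\frac12-2^{-6}$ used in [GKL24], their bound on the number of bad points exceeds $2^{42.6}$. The exact value is $31\cdot2^{19}+2$.
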